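# Calibrated Federated Adam Learns Hard Gaussian Single-Index Models from Weakly Correlated Clients: A Separation from Averaging Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adaptive gradient methods have been observed to make faster early progress than averaging, most visibly on non-IID data. We prove that server adaptivity and non-IID data together can save an arbitrarily large power of the dimension $d$.

We study one-pass training of a neuron on the unit sphere. Inputs are Gaussian, and binary labels depend on an incoherent hidden direction through a link of Hermite rank $k\ge3$. Each round brings a fixed number of weakly, positively correlated samples. For every such link, FedAdam applied to logistic regression reaches the hidden direction, to any fixed accuracy, within $d\,\mathrm{polylog}\,d$ rounds. The gain of the model must be small and $\beta_2$ close to one, with thresholds independent of $d$. The result covers the $\epsilon$-, $p$- and softplus calibrations.

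In contrast, when each client holds one sample, FedAvg, FedProx and FedMomentum need $d^{k/2-o(1)}$ rounds to reach any constant overlap. This holds for every loss and every number of local steps, provided the updates are no longer than about the radius of the sphere. We also prove weak recovery by FedAdam for multi-index targets when the correlation is sufficiently small.

## 1 Introduction

Federated learning (FL) fits one model to data that stay on many devices. For a large population of clients, the problem is

$$\min_w F(w)=E_i\,E_{(x,y)\sim\mathcal D_i}\,\ell(y,\langle w,x\rangle),\tag{1}$$

written here for a single neuron. The data of a round are rarely an IID sample of the population. Samples on one device resemble each other, and so do the devices that are available at the same time (Kairouz et al., 2021).

FedAvg (McMahan et al., 2017) averages the results of local training. FedProx (Li et al., 2020) changes the local problem, and FedMomentum (Hsu et al., 2019) adds momentum at the server. In all three, the server step is linear in the client messages. FedAdam (Reddi et al., 2021; Tong et al., 2020) instead divides each coordinate by a function of its second-order momentum.

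Tong, Liang and Bi (2020) call this function the *calibration*, and use it to interpolate between FedAdam and FedMomentum. They report that adaptive methods are faster early in training, especially on non-IID data. Their bound does not explain this observation, because it worsens both with the span $\mu_{upper}/\mu_{lower}$ of the adaptive stepsizes and with client dissimilarity. This leaves a basic question. Can an adaptive server extract something from non-IID data that local training followed by averaging cannot?

We answer it for the plateau that precedes feature learning. Suppose the label depends on a hidden direction through a link whose first nonconstant Hermite term has degree $k\ge3$. Online SGD then needs about $d^{k-1}$ samples (Ben Arous et al., 2021). Reusing samples can help by transforming the labels (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024), but no transformation lowers $k$ when labels are binary. In that case $k$ is the *generative exponent*, and efficient statistical query algorithms need of order $d^{k/2}$ samples (Damian et al., 2024).

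Other sampling models can be easier. Correlated examples make Boolean functions learnable (Bshouty et al., 2005), including juntas by SGD (Cornacchia et al., 2026). The closest earlier result is that of Cornacchia et al. (2025), where one random shift of all the inputs makes a single-index model easy. That shift changes the population objective. In our setting the population is unchanged and remains hard, and success depends on the server rule.

Our mechanism is the correlation between Adam's numerator and denominator. It is known as a cause of non-convergence (Reddi et al., 2018; Dereich et al., 2025) and of a third-moment drift near minimizers (Zhang et al., 2026). Here it supplies the learning signal. An advantage of a different kind, in tail behavior, is studied by Jin et al. (2026).

For Gaussian inputs, binary labels, incoherent hidden directions and training on the sphere, we prove the following.

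1. Take any single-index link with $k\ge3$ and $n$ samples per round, with correlations in $[0,1/(4\sqrt n)]$ that are not all zero. FedAdam on low-gain logistic regression, with $\beta_2$ close to one, reaches the hidden direction in $\tilde O(d)$ rounds (Theorem 3). The span of the stepsizes may be any constant greater than one.
2. For multi-index links with $k\ge3$, sufficiently small correlation and $\beta_2$ close to one, FedAdam reaches constant overlap in $\tilde O(d)$ rounds. This covers standard losses without a restriction on the gain (Theorem 5).
3. With one sample per client and updates of bounded length, averaging servers need $d^{k/2-o(1)}$ rounds, however many local steps are taken (Theorem 6). No complexity conjecture is used.
4. On IID data, FedAdam with the same learning rate makes no progress over the same horizon (Proposition 8).

**Notations.** Operations on momenta are coordinatewise, and $\Pi(w)=w/\|w\|$. We write $|\cdot|$ for the Euclidean norm in fixed dimension, and $\Lambda=\log d$. Limits are taken as $d\to\infty$. Constants $c,C>0$ do not depend on $d$, and $\tilde O$ hides constants and powers of $\Lambda$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

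## 2 Methods

### 2.1 Index Models with Non-IID Data.

Let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and let $f:\mathbb R^r\to[-1,1]$ be measurable and not almost everywhere constant. The *Hermite rank* $k$ is the least positive degree in the Hermite expansion of $f$. Thus $\tilde f=f-Ef$ is orthogonal, under the standard Gaussian law, to all polynomials of degree less than $k$. Every $k$ occurs already for $r=1$. The parity $\prod_{i\le r}\operatorname{sign}(z_i)$ has $k=r$.

In round $t$, $S$ new clients hold $B$ samples each, and $n=SB\ge2$. Their inputs $x_{t,a}$ are the rows of a matrix $X_t\in\mathbb R^{n\times d}$ with independent $N(0,\Gamma)$ columns. Here $\Gamma$ is positive definite with unit diagonal. Given $X_t$, the labels $y_{t,a}\in\{\pm1\}$ are independent with means $f(U^\top x_{t,a})$. Rounds are independent.

Every input is $N(0,I_d)$, so the pooled distribution and the objective (1) do not depend on $\Gamma$. The main examples have the form $x=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\xi$, with standard Gaussian vectors $\zeta,\xi$ and a fresh $\xi$ for each sample.

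- **Covariate shift.** The $B\ge2$ samples of a client share $\zeta$.
- **Correlated availability.** Here $B=1$, and the $S\ge2$ clients of a round share $\zeta$.

We measure progress by the *overlap* $\omega_t=U^\top w_t$. All methods start at a uniform point $w_0$ of the unit sphere, where $|\omega_0|$ has order $d^{-1/2}$.

### 2.2 Federated AGMs.

We use the adaptive gradient method (AGM) of Tong et al. (2020) with one local step, and add the projection that is customary for index models.

**Algorithm 1 (calibrated FedAdam).** Set $m_{-1}=v_{-1}=0$. In round $t$, each client takes one gradient step of size $\gamma$ on its mean loss. The server computes

$$\Delta_t=\frac\gamma n\sum_{a=1}^n\nabla_w\ell(y_{t,a},\langle w_t,x_{t,a}\rangle),$$

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\Delta_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,$$

$$w_{t+1}=\Pi\big(w_t-\eta\,m_t/\phi(v_t)\big).$$

The server sees only the aggregate $\Delta_t$.

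### 2.3 Calibration Schemes.

The three calibrations compared by Tong et al. (2020) are

$$\phi(v)=\sqrt v+\epsilon,\qquad \phi(v)=(v+\epsilon)^p,\qquad \phi(v)=\beta^{-1}\log(1+e^{\beta\sqrt v}),$$

with $\epsilon,\beta>0$ and $0<p\le1/2$. They follow Zaheer et al. (2018), Chen et al. (2018) and Tong et al. (2019), respectively. A constant $\phi$ gives FedMomentum.

### 2.4 Averaging Servers.

An *averaging method* has a fixed $\beta_1\in[0,1)$, starts from $M_{-1}=0$, and iterates

$$g_t=\frac1n\sum_{a=1}^n\Phi_t\big(y_{t,a},\langle w_t,x_{t,a}\rangle,\|x_{t,a}\|\big)\,x_{t,a},$$

$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=\Pi(w_t+M_t).\tag{2}$$

The $\Phi_t$ are arbitrary measurable functions with $|\Phi_t|\le d^{-1/2}$. They may depend on $d$ and $f$, and they absorb a constant server learning rate. Since $\|x\|\approx\sqrt d$, the bound says that an update is no longer than about the radius of the sphere.

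Consider a client with one sample $(x,y)$. Its local gradient iterates stay on the line $w_t+\mathbb Rx$, and their position on that line depends only on $y$, $\langle w_t,x\rangle$ and $\|x\|$. This remains true with a proximal term, local momentum or norm clipping.

So for $B=1$, subject to the bound on $\Phi_t$, the class (2) contains FedAvg, FedProx and FedMomentum with any loss, any number of local steps and any local learning rate schedule. For general $B$ it contains their versions with one local step, in which $\Phi_t$ ignores $\|x\|$.

## 3 Theoretical Analysis

The quantities $n,r,\Gamma,f,\ell,\phi,\gamma,\beta_1,\beta_2$ are fixed as $d\to\infty$.

**Assumption 1 (target).** The Hermite rank satisfies $k\ge3$, and every row of $U$ has norm at most $d^{-1/3}$.

A uniformly random $U$ meets this incoherence condition with probability tending to one.

**Assumption 2 (calibration).** Let $\Psi=1/\phi$. The map $s\mapsto\Psi(s^2)$ is positive, bounded and Lipschitz on $[0,\infty)$. On $(0,\infty)$, $\Psi$ is $C^3$, $\Psi'<0$, and the first three derivatives of $\Psi$ are $O(v^C+v^{-C})$.

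All three schemes of Section 2.3 qualify. So does $\phi(v)=1+cv/(1+v)$ for any $c>0$, whose span is $1+c$.

**Assumption 3 (loss).** The function $h=-\partial_u\ell$ has the form $h(y,u)=\kappa(u)(y-\mu(u))$. The functions $\kappa,\mu$ are $C^2$ and bounded, with bounded first and second derivatives. Moreover $|h(y,u)|\ge ce^{-C|u|}$.

One example is the logistic loss with gain $\lambda>0$, namely $\ell=\log(1+e^{-2\lambda yu})$, for which $\kappa=\lambda$ and $\mu=\tanh(\lambda u)$. Another is the squared loss of a tanh neuron.

For FedAdam we always take

$$\eta=d^{-1}\Lambda^{-C_0},\qquad T=\lfloor\Lambda^2/\eta\rfloor,\tag{3}$$

where $C_0$ is a sufficiently large constant. Put $h_t=(h(y_{t,a},\langle w_t,x_{t,a}\rangle))_{a\le n}$. Replacing $\phi(v)$ by $\phi(c^2v)/c$ with $c=\gamma/n$ preserves Assumption 2, so we may assume that $\Delta_t=-X_t^\top h_t$.

We first define the drift of the overlap. Let $z\in\mathbb R^{n\times r}$ have independent $N(0,\Gamma)$ columns, and draw labels $y$ from its rows $z_a$. Let $u'\sim N(0,\Gamma)$ be independent. For $|\omega|<1$, set

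$$u=z\omega+\sqrt{1-|\omega|^2}\,u',\qquad h=(h(y_a,u_a))_{a\le n},$$

$$\sigma^2=h^\top\Gamma h,\qquad Z=(z-u\omega^\top)^\top h.\tag{4}$$

Take independent copies $(Z_l,\sigma_l)$, $l\ge0$, and independent $\xi_l\sim N(0,1)$. With weights $\alpha_l=(1-\beta_1)\beta_1^l$ and $\nu_l=(1-\beta_2)\beta_2^l$, define

$$V(\omega)=\sum_{l\ge0}\alpha_l\,E\Big[Z_l\,\xi_l^2\,\Psi\Big(\sum_{i\ge0}\nu_i\sigma_i^2\xi_i^2\Big)\Big].\tag{5}$$

This field is bounded and does not depend on $d$.

**Lemma 1.** Let Assumptions 1–3 hold, and fix $\beta_1,\beta_2\in[0,1)$ and $\delta\in(0,1)$. Let $t_\delta$ be the first round with $|\omega_t|\ge1-\delta$. With probability tending to one, for all $t\le\min(T,t_\delta)$,

$$\omega_t=\omega_0+\sum_{s<t}\big(\eta V(\omega_s)+\varepsilon_s\omega_s\big)+E_t,\tag{6}$$

where the scalars $\varepsilon_s$ satisfy $|\varepsilon_s|\le\eta\Lambda^{-5}$, and $|E_t|\le d^{-1/2}\Lambda^{-5}$.

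The error is smaller than the initial overlap. Both momenta are retained, and $v_t$ is not assumed to be monotone.

**Lemma 2.** Let Assumptions 2 and 3 hold, and put

$$V_1=EZ,\qquad V_3=E[\sigma^2Z],\qquad \bar v=E\sigma^2.$$

For $\beta_2\in[1/2,1)$,

$$V=\Omega V_1+(1-\beta_2)W,$$

where the scalar function $\Omega$ and the field $W$ are $C^2$ on the open unit ball. As $\beta_2\to1$, we have $W\to3\Psi'(\bar v)V_3$ in $C^1$ on compact subsets of the ball.

The field $V_1$ comes from the pooled gradient, and it is flat at $\omega=0$. The field $V_3$ enters through the slope of the calibration. Its linearization contains $E[y_ay_b\langle z_a,z_b\rangle]$ for distinct samples $a,b$. At correlation $\rho$, this equals $k\|f_k\|^2\rho^{k-1}+O(\rho^k)$, where $f_k$ is the degree-$k$ part of $f$. The leading coefficient is a squared norm, so it is positive for every link.

**Theorem 3 (single-index recovery).** Let $r=1$ and let Assumption 1 hold. Suppose that $\Gamma\ne I$ and that its off-diagonal entries lie in $[0,1/(4\sqrt n)]$. For every $\delta\in(0,1)$ there is $\lambda_0>0$ with the following property.

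Use the logistic loss with any gain $\lambda\in(0,\lambda_0]$, any $\gamma>0$, any $\beta_1\in[0,1)$, and any calibration satisfying Assumption 2. Then there is $\beta_*<1$, independent of $d$, such that for each $\beta_2\in[\beta_*,1)$, Algorithm 1 with (3) satisfies

$$P\Big(\max_{t\le T}|\omega_t|\ge1-\delta\Big)\to1.$$

For this loss the objective (1) is constant on the sphere, because $\ell=\log(2\cosh\lambda u)-\lambda yu$ and $E[yx]=0$. All the progress therefore comes from the adaptive stepsize.

**Corollary 4 (classification).** Fix $\delta'>0$, and apply Theorem 3 with $\delta$ small enough. A validation step on $O(\log d)$ further independent samples returns a classifier whose error on the pooled distribution is within $\delta'$ of the Bayes error, with probability tending to one.

**Theorem 5 (multi-index weak recovery).** Let Assumptions 1–3 hold, with any fixed $r$. Suppose that

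$$\chi:=E[\kappa(\xi)]\;E[\xi\kappa(\xi)^2\mu(\xi)]>0,\qquad\xi\sim N(0,1).$$

Let $\Gamma=I+\rho A$, where $A\ne0$ is symmetric, has nonnegative entries and has zero diagonal. There is $\rho_0>0$, depending on $f$, $A$ and $\ell$, with the following property.

For every $\rho\in(0,\rho_0]$, $\gamma>0$ and $\beta_1\in[0,1)$, and every $\beta_2$ sufficiently close to one, there is $c_0>0$ independent of $d$ such that Algorithm 1 with (3) satisfies

$$P\Big(\max_{t\le T}|\omega_t|\ge c_0\Big)\to1.$$

Both example losses have $\chi>0$, the logistic loss at every gain.

**Theorem 6 (averaging servers).** Let $k\ge3$ and $\delta\in(0,1)$, with arbitrary $r$, $U$ and $\Gamma$. For every averaging method (2), w.o.p.

$$|\omega_t|\le d^{-1/4}\qquad\text{for all }t\le d^{k/2-\delta}.$$

If the $\Phi_t$ ignore $\|x\|$, the same holds for all $t\le d^{k-1-\delta}$.

For online SGD, the exponent $k-1$ is due to Ben Arous et al. (2021); see also Barzilai and Shamir (2026). The usefulness of $\|x\|$ to a learner was identified by Joshi et al. (2025). Theorem 6 allows arbitrary rules $\Phi_t$, momentum and correlated cohorts, and its first exponent coincides with the statistical query threshold.

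**Corollary 7 (separation).** Consider correlated availability with $S\ge2$ clients, one sample each, and $0<\rho\le1/(4\sqrt S)$. Take any single-index target satisfying Assumption 1. With the parameters of Theorem 3, each of $\epsilon$-, $p$- and softplus-calibrated FedAdam reaches any fixed overlap below one in $\tilde O(d)$ rounds. Every averaging method needs $d^{k/2-o(1)}$ rounds to reach any fixed positive overlap. Both statements hold with probability tending to one.

This follows directly from Theorems 3 and 6. The last result shows that the correlation is needed too.

**Proposition 8 (IID data).** Let Assumptions 1–3 hold with $\Gamma=I$. For any $\beta_1,\beta_2\in[0,1)$, Algorithm 1 with (3) satisfies $\max_{t\le T}|\omega_t|\le d^{-1/4}$ with probability tending to one.

## 4 Conclusion

In the model studied here, squaring the aggregate lets the server compare the data of different clients. This turns weak dependence within a round into a signal that averaging methods miss. The slope of the calibration supplies the signal, so an analysis that uses only upper and lower bounds on the stepsizes cannot detect it.

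The results are asymptotic, and we report no experiments. The admissible gain, $\beta_*$ and the dimension at which the asymptotics set in depend on the link and on $\Gamma$. For multi-index targets we prove only weak recovery. Theorem 6 does not cover control variates, or several local steps on several correlated samples. We make no claim about FedAMSGrad.

## Appendix: Theoretical Analysis Details

The decomposition into drift and martingale terms follows Ben Arous et al. (2021). We use Gaussian integration by parts, Mehler's formula, and the inequalities of Hoeffding, Azuma and Freedman. Let $\mathcal F_t$ be the history before round $t$, which determines $w_t$.

### A.1 Prepared Lemmas

**Lemma 9 (linearization).** Let $H(y,u)\in\mathbb R^n$ be bounded and $C^1$ in $u$, with bounded derivative. In the model (4), the Jacobian of $\omega\mapsto E[(z-u\omega^\top)^\top H(y,u)]$ at zero is

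$$\sum_{a,b}E\big[\partial_{u_b}H_a(y,u')\,(z_az_b^\top-\Gamma_{ab}I_r)\big].\tag{7}$$

If $k\ge3$, then $V_1(0)=0$ and $V_1'(0)=0$.

*Proof.* Differentiating (4) gives $\sum_{a,b}E[\partial_{u_b}H_a\,z_az_b^\top]-E[u'^\top H]I_r$. Integration by parts in $u'$ gives (7). For $H=h$, the value and the Jacobian at zero involve only $E[z_a\mid y_a]$ and $E[z_az_a^\top-I_r\mid y_a]$. Both vanish when $k\ge3$. ∎

**Lemma 10 (signal in one sample).** Let $(x,y)$ have the pooled distribution. For a unit vector $w$, put $u=\langle w,x\rangle$, $z=U^\top x$ and $\omega=U^\top w$. Suppose $d^{-1/2}\le\tau\le d^{-1/4}$ and $|\omega|\le\tau$. When $|u|\le\Lambda$,

$$|E[z-u\omega\mid y,u]|=\tilde O(\tau^{k-1}).$$

When also $|\|x\|^2-d|\le\Lambda\sqrt d$,

$$|E[z-u\omega\mid y,u,\|x\|]|=\tilde O(d^{-(k-1)/4}).$$

*Proof.* For the second bound, take $\tau=d^{-1/4}$. Put $R^2=\|x\|^2-u^2$ and

$$\mathcal Q(z)=(z-u\omega)^\top(I-\omega\omega^\top)^{-1}(z-u\omega).$$

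Given $(u,R)$, the vector $x-uw$ is uniform on the sphere of radius $R$ orthogonal to $w$. So $z$ has density proportional to $(1-\mathcal Q(z)/R^2)_+^{(d-r-3)/2}$. Let $\psi(z)$ be the ratio of this density to the standard Gaussian density. Then

$$\log\frac{\psi(z)}{\psi(0)}=\tfrac12\big(z^\top z-\mathcal Q(z)+\mathcal Q(0)\big)+\Xi(\mathcal Q(z))-\Xi(\mathcal Q(0)),$$

where, for $|s|\le R^2/2$,

$$\Xi(s)=\frac s2+\frac{d-r-3}2\log\Big(1-\frac s{R^2}\Big)=O\Big(\frac{\Lambda|s|}{\sqrt d}+\frac{|s|^2}d\Big).$$

The first term in the log ratio is $O(\tau^2|z|^2+\tau\Lambda|z|)$. Hence the log ratio is holomorphic and $O(1)$ on the complex ball $|z|\le1/(\tau\Lambda)$. Since $\psi$ has Gaussian mean one, $\psi(0)=O(1)$.

By Cauchy's estimates, the Taylor polynomial $P$ of $\psi$ of degree $k-2$ has bounded coefficients, and

$$|\psi(z)-P(z)|=O\big((\tau\Lambda^2)^{k-1}\big)\qquad\text{for }|z|\le\Lambda.$$

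Both laws are sub-Gaussian, so the region $|z|>\Lambda$ contributes negligibly. The function $\tilde f$ is orthogonal to $P$ and to $(z-u\omega)P$. Therefore

$$E[\tilde f(z)(z-u\omega)\mid u,R]=\tilde O(\tau^{k-1}),\qquad E[\tilde f(z)\mid u,R]=o(1).$$

Also $E[z-u\omega\mid u,R]=0$, $P(y\mid x)=(1+yf(z))/2$ and $|Ef|<1$. Bayes' rule now gives the claim.

Given only $u$, the law of $z$ is $N(u\omega,I-\omega\omega^\top)$. The same proof with $\Xi=0$ gives the first bound for every allowed $\tau$. ∎

The next lemma is a discrete form of Chetaev's instability argument.

**Lemma 11 (escape).** Suppose the conclusion of Lemma 1 holds and $V$ is $C^2$ near zero. Suppose that $V(0)\ne0$, or that $J=V'(0)$ has an eigenvalue with positive real part. Then there is $c_0>0$ such that $\max_{t\le T/2}|\omega_t|\ge c_0$ with probability tending to one.

*Proof.* Put $\tilde\omega_t=\omega_t-E_t$. Near zero,

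$$\tilde\omega_{t+1}=\tilde\omega_t+\eta V(\tilde\omega_t)+O\big(\eta\Lambda^{-5}(d^{-1/2}+|\tilde\omega_t|)\big).\tag{8}$$

If $V(0)\ne0$, then $\langle V(0),\tilde\omega_t\rangle$ grows by at least $c\eta$ per round inside a small fixed ball. The iterate leaves that ball in $O(1/\eta)$ rounds.

Now suppose $V(0)=0$. Choose $\theta>0$ below the largest real part of an eigenvalue of $J$, and different from all such real parts. Write $x=x_++x_-$ along the invariant subspaces with real parts above and below $\theta$. In suitable inner products on these subspaces,

$$\langle x_+,Jx_+\rangle\ge(\theta+c)|x_+|^2,\qquad\langle x_-,Jx_-\rangle\le(\theta-c)|x_-|^2.$$

Let $\mathcal L(x)=|x_+|^2-|x_-|^2$. Its derivative along $Jx$ is at least $2\theta\mathcal L(x)+2c(|x_+|^2+|x_-|^2)$.

If $\mathcal L(\tilde\omega_t)\ge1/d$, the error in (8) is $o(\eta|\tilde\omega_t|)$. So, inside a small fixed ball,

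$$\mathcal L(\tilde\omega_{t+1})\ge(1+2\theta\eta)\,\mathcal L(\tilde\omega_t).$$

The iterate then leaves the ball in $O(\Lambda/\eta)=o(T)$ rounds.

It remains to reach $\mathcal L\ge1/d$. The vector $\sqrt d\,\omega_0$ converges in law to $G\sim N(0,I_r)$. For fixed $s$, equation (8) and Gronwall's inequality show that $\sqrt d\,\tilde\omega_{\lfloor s/\eta\rfloor}$ converges in law to $e^{sJ}G$. Since $G_+\ne0$ almost surely, $\mathcal L(e^{sJ}G)\to\infty$ as $s\to\infty$. Let $d\to\infty$ and then $s\to\infty$. ∎

### A.2 Overlap Dynamics of Calibrated FedAdam

**Proof of Lemma 1.** No power of $\Lambda$ hidden in this proof depends on $C_0$. Put $g_t=X_t^\top h_t$, with $g_t=0$ for $t<0$. Then

$$w_{t+1}=\frac{w_t+\eta D_t}{N_t},\qquad D_{t,j}=\Theta(g_{t,j},g_{t-1,j},\dots),$$

where $N_t$ is the normalizer and

$$\Theta(g)=\Big(\sum_l\alpha_lg_l\Big)\Psi\Big(\sum_l\nu_lg_l^2\Big).$$

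The function $\Theta$ is odd. By Assumption 2,

$$|\Theta(g)|\le C\|g\|_\infty,\qquad|\Theta(g)-\Theta(g')|\le C(1+\|g\|_\infty)\|g-g'\|_\infty.$$

W.o.p. all entries of $X_t$, $t\le T$, are at most $\Lambda$ in absolute value. Hence $\|D_t\|=\tilde O(\sqrt d)$ and $\|w_{t+1}-w_t\|=\tilde O(\eta\sqrt d)$. Keeping only the first $L=\lceil\Lambda^2\rceil$ arguments of $\Theta$ changes $D_t$ negligibly. The corresponding truncation of (5) is also negligible. We make both truncations.

*Step 1: freezing the model over a window.* Let $t\ge L-1$, $t'=t-L+1$ and $w'=w_{t'}$. For $t'\le s\le t$, define $\tilde h_s$ like $h_s$ with $w'$ in place of $w_s$. Let $\tilde D_t$ be the resulting update. Since $w_s-w'$ is independent of $X_s$, w.o.p. $|h_s-\tilde h_s|=\tilde O(\eta\sqrt d)$.

Condition on $\mathcal F_{t'}$, and let $e$ be an $\mathcal F_{t'}$-measurable vector with $\|e\|\le1$. For a deterministic $\mathbf h=(\mathbf h_l)_{l<L}\in[-C,C]^{nL}$, put

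$$Y(\mathbf h)=\sum_{j=1}^de_j\,\Theta\big(((X_{t-l}^\top\mathbf h_l)_j)_{l<L}\big)\,\mathbf 1_j.$$

Here $\mathbf 1_j$ indicates that all entries of column $j$ in the window are at most $\Lambda$ in absolute value. The summands are independent and odd in their columns, so they have mean zero. Their sizes and their Lipschitz constants in $\mathbf h$ are $\tilde O(|e_j|)$.

A grid of mesh $d^{-3}$ has $\exp(O(\Lambda^3))$ points. Apply Hoeffding's inequality to each grid point and each pair of grid points, with failure probability $\exp(-\Lambda^4)$. W.o.p., simultaneously for all $\mathbf h,\mathbf h'$,

$$|Y(\mathbf h)|=\tilde O(1),\qquad|Y(\mathbf h)-Y(\mathbf h')|=\tilde O(\|\mathbf h-\mathbf h'\|_\infty+d^{-2}).$$

Because these bounds are uniform, they apply to data-dependent coefficients. Thus

$$|\langle e,D_t\rangle|+|\langle e,\tilde D_t\rangle|=\tilde O(1),\qquad|\langle e,D_t-\tilde D_t\rangle|=\tilde O(\eta\sqrt d).\tag{9}$$

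*Step 2: the conditional mean.* Write $w^\perp=(I-UU^\top)w$ and $Q_t=I-w_tw_t^\top$. Let $t_*$ be the first round with $|\omega_t|\ge1-\delta$ or $\|w_t^\perp\|_\infty>d^{-1/3}$. Suppose $t'<t_*$.

Let $P$ be the orthogonal projector onto the span of $U$ and $w'$. Its diagonal entries satisfy $\pi_j\le Cd^{-2/3}$ and $\sum_j\pi_j=r+1$.

Condition further on $(X_sP,y_s)$ throughout the window. This fixes the $\tilde h_s$ and leaves the law of $X_s(I-P)$ unchanged. Put

$$\mathbf x_l=PX_{t-l}^\top\tilde h_{t-l},\qquad\sigma_l^2=\tilde h_{t-l}^\top\Gamma\tilde h_{t-l}.$$

For fixed $j$, the arguments of $\Theta$ are $\mathbf x_{l,j}+\sigma_l'\xi_l$, where $\sigma'_l=\sqrt{1-\pi_j}\,\sigma_l$ and the $\xi_l$ are independent standard Gaussians. We have $|\mathbf x_{l,j}|\le\sqrt{\pi_j}\|\mathbf x_l\|$ and $\sigma_l\le C$. Given $\mathcal F_{t'}$, both $\|\mathbf x_l\|$ and $1/\sigma_l$ have bounded moments of every order. For $1/\sigma_l$, this follows from the lower bound on $|h|$.

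Consider $G(\vartheta)=E_\xi\,\Theta((\vartheta\mathbf x_{l,j}+\sigma_l'\xi_l)_l)$. It is odd, so $G(0)=G''(0)=0$. Put $\zeta_l=\mathbf x_{l,j}/\sigma'_l$. Differentiating the Gaussian density gives

$$G^{(p)}(\vartheta)=\|\zeta\|^p\,E_\xi\big[\Theta((\vartheta\mathbf x_{l,j}+\sigma_l'\xi_l)_l)\,\mathrm{He}_p(\langle\zeta,\xi\rangle/\|\zeta\|)\big],$$

where $\mathrm{He}_p$ is the Hermite polynomial. Taylor's theorem with $p=3$ shows that $|G(1)-G'(0)|$ has mean $\tilde O(\pi_j^{3/2})$. By the sign symmetry of each $\xi_l$,

$$G'(0)=\sum_l\alpha_l\,\mathbf x_{l,j}\,E_\xi\Big[\xi_l^2\,\Psi\Big(\sum_i\nu_i\sigma_i'^2\xi_i^2\Big)\Big].$$

Replacing $\sigma'$ by $\sigma$ changes each inner expectation by $O(\pi_j)$. Since $(\sum_j\pi_j^3)^{1/2}=O(d^{-2/3})$, we obtain, in Euclidean norm,

$$E[\tilde D_t\mid\mathcal F_{t'}]=\bar D+\tilde O(d^{-2/3}),\qquad\bar D=\sum_l\alpha_lE\Big[\mathbf x_l\,\xi_l^2\,\Psi\Big(\sum_i\nu_i\sigma_i^2\xi_i^2\Big)\,\Big|\,\mathcal F_{t'}\Big].$$

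The pair $(U^\top Q_{t'}\mathbf x_l,\sigma_l)$ has the law of $(Z,\sigma)$ in (4) at $\omega_{t'}$. Hence $U^\top Q_{t'}\bar D=V(\omega_{t'})$. Also $\bar D$ lies in the range of $P$, so $Q_{t'}\bar D$ lies in the range of $Q_{t'}U$. Therefore

$$Q_{t'}E[\tilde D_t\mid\mathcal F_{t'}]=Q_{t'}U\tilde V(\omega_{t'})+\tilde O(d^{-2/3}),\tag{10}$$

where $\tilde V(\omega)=(I-\omega\omega^\top)^{-1}V(\omega)$ is bounded on $|\omega|\le1-\delta$.

*Step 3: summing over rounds.* We have $\langle w_t-w',D_t\rangle=\tilde O(\eta d)$, and $\langle w',D_t\rangle=\tilde O(1)$ by (9). Thus

$$N_t^{-1}=1-\eta\langle w',D_t\rangle+\varepsilon_t,\qquad\varepsilon_t=\tilde O(\eta^2d).$$

For a deterministic $e$ with $\|e\|\le1$, (9) now gives

$$\langle e,w_{t+1}\rangle=(1+\varepsilon_t)\langle e,w_t\rangle+\eta\langle Q_{t'}e,\tilde D_t\rangle+\tilde O(\eta^2\sqrt d).$$

Center $\langle Q_{t'}e,\tilde D_t\rangle$ at its mean given $\mathcal F_{t'}$. Along each residue class modulo $L$, the results are martingale differences. Conditionally they are $\tilde O(1)$ w.o.p. and have polynomially bounded second moments, so truncation changes their means negligibly. Azuma's inequality bounds all their partial sums by $\tilde O(\sqrt T)$ w.o.p.

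The first $L-1$ rounds move the model by $\tilde O(\eta\sqrt d)$, and we set $\varepsilon_s=0$ there. Shifting the index of the drift from $t'$ to $t$ costs $O(\eta L)$ in the sum. By (10), for $t\le\min(T,t_*)$,

$$\langle e,w_t-w_0\rangle=\sum_{s<t}\big\langle e,\ \varepsilon_sw_s+\eta Q_sU\tilde V(\omega_s)\big\rangle+\tilde O\big(\sqrt\eta+\eta\sqrt d+d^{-2/3}\big).\tag{11}$$

For large $C_0$, the error is $o(d^{-1/2}\Lambda^{-5})$ and $|\varepsilon_s|\le\eta\Lambda^{-5}$. W.o.p. (11) holds simultaneously for all columns $e$ of $U$ and of $I-UU^\top$. The columns of $U$ give (6) up to time $\min(T,t_*)$.

*Step 4: the coordinates stay small.* The remaining columns give

$$w_t^\perp=w_0^\perp+\sum_{s<t}a_sw_s^\perp+E_t^\perp,\qquad\|E_t^\perp\|_\infty\le d^{-1/2}\Lambda^{-5},$$

where $a_s=\varepsilon_s-\eta\langle\omega_s,\tilde V(\omega_s)\rangle=O(\eta)$. With $R_t=\prod_{s<t}(1+a_s)$,

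$$w_t^\perp-R_tw_0^\perp=E_t^\perp+\sum_{s<t}\frac{R_t}{R_{s+1}}a_sE_s^\perp.$$

W.o.p. $\|w_0^\perp\|_\infty=\tilde O(d^{-1/2})$ and $\|w_0^\perp\|=1-o(1)$.

Suppose inductively that $R_s\in[\delta/2,2]$ for all $s<t$. Then $R_t\in[\delta/3,3]$, so the last display has sup norm $O(d^{-1/2}\Lambda^{-3})$ and Euclidean norm $o(1)$. It follows that $\|w_t^\perp\|_\infty=\tilde O(d^{-1/2})$ and $R_t=\|w_t^\perp\|+o(1)$. If $t<t_\delta$, then $\|w_t^\perp\|\in[\delta,1]$, which closes the induction. Hence $\min(T,t_*)=\min(T,t_\delta)$. ∎

**Proof of Lemma 2.** The sum $v^{(l)}=\sum_{i\ne l}\nu_i\sigma_i^2\xi_i^2$ is independent of $(Z_l,\sigma_l,\xi_l)$. The decomposition therefore holds with $\Omega=\sum_l\alpha_lE\Psi(v^{(l)})$ and

$$W=\sum_l\alpha_l\beta_2^l\,E\Big[Z_l\sigma_l^2\xi_l^4\int_0^1\Psi'\big(v^{(l)}+\vartheta\nu_l\sigma_l^2\xi_l^2\big)\,d\vartheta\Big].$$

Fix a closed ball of radius less than one. In (4), the labels do not depend on $\omega$. So $Z_l$, $\sigma_l^2$ and $v^{(l)}$ are pathwise $C^2$ in $\omega$. Their $C^2$ norms on the ball have moments of every order, uniformly in $l$ and $\beta_2$.

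We also need negative moments of $v^{(l)}$. Fix $p$, cut the indices into consecutive blocks of length $N>2p$, and drop the block containing $l$. Replace each weight by the smallest weight in its block. The retained block weights sum to at least

$$\frac{(1-\beta_2)\beta_2^{2N-1}}{1-\beta_2^N}\ge\frac{4^{-N}}N.$$

Within a block, $\sum\sigma_i^2\xi_i^2$ is at least $\min_i\inf_\omega\sigma_i^2$ times an independent chi-squared variable with $N$ degrees of freedom. This product has a finite moment of order $-p$, by Assumption 3 and $|u_a|\le|z_a|+|u_a'|$. Jensen's inequality bounds $E\sup_\omega(v^{(l)})^{-p}$ uniformly in $l$ and $\beta_2\ge1/2$.

By Assumption 2 we may now differentiate twice under the expectation. Both $\Omega$ and $W$ are bounded in $C^2$, uniformly in $\beta_2$.

As $\beta_2\to1$, the mean of $v^{(l)}$ tends to $\bar v$ and its variance tends to zero. Since $E\xi^4=3$, uniform integrability gives $W\to3\Psi'(\bar v)V_3$ pointwise. The $C^2$ bound and the Arzelà–Ascoli theorem upgrade this to $C^1$ convergence. ∎

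### A.3 Single-Index Recovery

**Proof of Theorem 3.** Absorb the factor $\lambda$ into $\gamma$, so that $h(y,u)=y-\tanh(\lambda u)$. In (4), the vector

$$z-u\omega=(1-\omega^2)z-\omega\sqrt{1-\omega^2}\,u'$$

is centered and independent of $u$. Since $E[y_az_a]=0$, it follows that $V_1\equiv0$.

Let $H(h)=(h^\top\Gamma h)h$. Expanding $H(y-\tanh\lambda u)$ in $\lambda$ and averaging over $u'$ gives

$$V_3(\omega)=(1-\omega^2)(c_1-\lambda c_2\omega)+O(\lambda^2)\tag{12}$$

in $C^1[-1+\delta,1-\delta]$, where

$$c_1=E[z^\top H(y)],\qquad c_2=\sum_{a,b}E\big[\partial_bH_a(y)(z_az_b-\Gamma_{ab})\big].$$

*Positivity of $c_2$.* We have

$$\partial_bH_a(y)=\sum_{i,j}\big(\Gamma_{ij}\mathbf 1_{a=b}+2\,\mathbf 1_{a=i}\Gamma_{bj}\big)y_iy_j.$$

Terms with $i=j$ are constant and contribute nothing. Let $\hat f_p$ be the orthonormal Hermite coefficients of $f$. For $i\ne j$, put

$$G_{ij}=\sum_{p\ge3}p\,\hat f_p^2\,\Gamma_{ij}^{p-1},\qquad F_{ij}=\sum_{p\ge3}\sqrt{(p+1)(p+2)}\,\hat f_p\hat f_{p+2}\,\Gamma_{ij}^p.$$

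For smooth $f$ these equal $E[f'(z_i)f'(z_j)]$ and $E[f''(z_i)f(z_j)]$, by Mehler's formula and $\hat f_1=\hat f_2=0$. Two integrations by parts give

$$E[y_iy_j(z_az_b-\Gamma_{ab})]=(\Gamma_{ai}\Gamma_{bi}+\Gamma_{aj}\Gamma_{bj})F_{ij}+(\Gamma_{ai}\Gamma_{bj}+\Gamma_{aj}\Gamma_{bi})G_{ij}.$$

For general bounded $f$, apply this to its Ornstein–Uhlenbeck smoothing and pass to the limit. Summing over $a,b$, with $K=\Gamma^2$ the matrix square, yields

$$c_2=\sum_{i\ne j}\Big[(2K_{jj}+4\Gamma_{ij}K_{ij})\,G_{ij}+\big(\Gamma_{ij}(K_{ii}+3K_{jj})+2K_{ij}\big)F_{ij}\Big].$$

The coefficient of $G_{ij}$ is at least $2$. Put $\bar\rho=1/(4\sqrt n)<0.177$. Then $K_{ii}\le17/16$ and $K_{ij}\le2\bar\rho+1/16$. So the coefficient of $F_{ij}$ is nonnegative and at most $8.25\bar\rho+1/8<1.6$.

For $p\ge3$ and $\rho\ge0$,

$$\sqrt{(p+1)(p+2)}\,|\hat f_p\hat f_{p+2}|\rho^p\le\frac{\sqrt{4/3}}2\Big(p\hat f_p^2\rho^{p-1}+(p+2)\hat f_{p+2}^2\rho^{p+1}\Big).$$

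Hence $|F_{ij}|\le\sqrt{4/3}\,G_{ij}$. We have $1.6\sqrt{4/3}<2$, and some $G_{ij}$ is positive because $\Gamma\ne I$. Thus $c_2>0$.

*The dynamics.* By (12), for small $\lambda$ the function $-V_3/(1-\omega^2)$ has strictly positive derivative on $[-1+\delta,1-\delta]$. By Lemma 2 it is the $C^1$ limit, as $\beta_2\to1$, of

$$\frac{V(\omega)}{3(1-\beta_2)\,|\Psi'(\bar v(\omega))|\,(1-\omega^2)}.$$

So for $\beta_2$ near one, $V$ is a positive function times a function with positive derivative.

Suppose $V(0)>0$. Then $V\ge c$ on $[-c,1-\delta]$ for some $c>0$. The error terms in (6) total $o(1)$, so induction gives $\omega_t\ge c\eta t-o(1)$ up to time $\min(T,t_\delta)$. Hence $t_\delta=O(1/\eta)$. The case $V(0)<0$ is symmetric.

Suppose $V(0)=0$. Then $V'(0)>0$, so Lemma 11 gives $|\omega_t|\ge c_0$ by time $T/2$, and we may take $c_0<1-\delta$. On $c_0/2\le|\omega|\le1-\delta$, the field $V$ has the sign of $\omega$ and is bounded away from zero. The same induction reaches $1-\delta$ in $O(1/\eta)$ further rounds. ∎

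**Proof of Corollary 4.** Approximate $\operatorname{sign}f$ in Gaussian measure by a $\pm1$-valued step function $g$ on a finite symmetric partition, so that its excess error is at most $\delta'/4$. The pair $(\langle w,x\rangle,U^\top x)$ is Gaussian with correlation $\omega$. So if $|\omega|\ge1-\delta$ and $\delta$ is small, one of $g(\pm\langle w,x\rangle)$ has excess error at most $\delta'/2$.

Choose the best empirical classifier among all sign patterns on the partition and all iterates $w_t$, $t\le T$. There are $O(T)$ candidates. By Hoeffding's inequality, $O(\log d)$ samples estimate all their errors within $\delta'/4$, with probability tending to one. ∎

### A.4 Multi-Index Weak Recovery

**Proof of Theorem 5.** Apply Lemma 9 to $H=(h^\top\Gamma h)h$. Labels are binary, so we can expand

$$E_{u'}\,\partial_{u_b}H_a(y,u')=\sum_{I\subset\{1,\dots,n\}}K_{ab}^I(\rho)\prod_{i\in I}(y_i-Ef),$$

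with coefficients continuous in $\rho$. Then $\operatorname{tr}V_3'(0)=\sum_{a,b,I}K_{ab}^IT_{ab}^I$, where

$$T_{ab}^I=E\Big[\prod_{i\in I}\tilde f(z_i)\,\big(\langle z_a,z_b\rangle-r\Gamma_{ab}\big)\Big].$$

This vanishes for $I=\emptyset$. It also vanishes for $|I|=1$, because the conditional mean of the last factor given $z_i$ is a polynomial of degree at most two.

Let $|I|\ge2$. The $p$-th derivative in $\rho$, at zero, of the density of $z$ is obtained by applying

$$\Big(\sum_{i<j}A_{ij}\langle\nabla_{z_i},\nabla_{z_j}\rangle\Big)^p$$

to the standard Gaussian density. The result is that density times a polynomial of degree at most $p$ in each $z_i$. For $p<k$, integration against $\tilde f(z_i)$ annihilates such a polynomial.

Thus $E\prod_{i\in I}\tilde f(z_i)=O(\rho^k)$. The same holds with the extra factor $\langle z_a,z_b\rangle$ if $I$ contains an index other than $a$ and $b$. So $T_{ab}^I=O(\rho^k)$ unless $a\ne b$ and $I=\{a,b\}$.

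In that case, the lowest Hermite component of $z\tilde f(z)$ is $\nabla f_k$, whose squared norm is $k\|f_k\|^2$. Mehler's formula gives

$$T_{ab}^{\{a,b\}}=k\|f_k\|^2(\rho A_{ab})^{k-1}+O(\rho^k).$$

At $\rho=0$ and $a\ne b$, we have $\partial_{u_b}H_a=h_a\,\partial_{u_b}(h_b^2)$, and the coordinates of $u'$ are independent. Moreover,

$$E_{u'}h_a=y_aE\kappa(\xi)+\text{const},\qquad E_{u'}\partial_{u_b}(h_b^2)=-2y_bE[\xi\kappa(\xi)^2\mu(\xi)]+\text{const}.$$

So $K_{ab}^{\{a,b\}}(0)=-2\chi$, and

$$\operatorname{tr}V_3'(0)=-2\chi k\|f_k\|^2\rho^{k-1}\Big(\sum_{a\ne b}A_{ab}^{k-1}+o(1)\Big)\qquad\text{as }\rho\to0.$$

Choose $\rho_0$ so that this is negative on $(0,\rho_0]$, and fix such a $\rho$.

Lemmas 2 and 9 give $V(0)=(1-\beta_2)W(0)$ and $V'(0)=(1-\beta_2)W'(0)$. If $V_3(0)\ne0$, then $V(0)\ne0$ for $\beta_2$ near one. If $V_3(0)=0$, then $W'(0)\to3\Psi'(\bar v(0))V_3'(0)$, which has positive trace. So for $\beta_2$ near one, $V'(0)$ has an eigenvalue with positive real part. Lemma 11 applies in both cases. ∎

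### A.5 Averaging Servers and IID Data

**Proof of Theorem 6.** For the first statement take $\tau=d^{-1/4}$ and $T'=d^{k/2-\delta}$. For the second take $\tau=d^{-1/2+\delta/(2k)}$ and $T'=d^{k-1-\delta}$. In both cases, for some $c>0$ and all large $d$,

$$\varepsilon_*:=d^{-1/2}+\tau^{k-1}\sqrt{T'/d}\le\tau d^{-c}.$$

We show that w.o.p. $|\omega_t|\le\tau$ for all $t\le T'$.

Write $\Phi_{t,a}$ for the coefficient of $x_{t,a}$ in (2), and put

$$q_t=\frac dn\sum_a\Phi_{t,a}^2\in[0,1],\qquad b_t=\langle w_t,g_t\rangle,\qquad Z_t=U^\top g_t-b_t\omega_t.$$

W.o.p., for all $t\le T'$,

$$|b_t|+|Z_t|=\tilde O\big(\sqrt{q_t/d}\big),\qquad\|g_t\|\le2\sqrt{q_t}.$$

Let $Q$ project onto the orthogonal complement of $w_t$ and $M_{t-1}$. It is independent of $X_t$, so w.o.p. $X_tQX_t^\top\succeq(d/2)\Gamma$. This gives $\|Qg_t\|^2\ge cq_t$.

*Step 1: a contracting recursion.* A bar denotes the momentum average, as in $\bar b_t=\sum_{s\le t}\alpha_{t-s}b_s$. The angle between $w+M$ and $M$ is at most the angle between $w$ and $M$. Hence $\langle w_t,M_{t-1}\rangle\ge\langle w_{t-1},M_{t-1}\rangle$, and induction gives $\langle w_t,M_t\rangle\ge\bar b_t$.

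Since $\bar b_t=o(1)$, the normalizer $N_t=\|w_t+M_t\|$ satisfies

$$N_t^2\ge(1+\bar b_t)^2+cq_t.$$

In particular $N_t\ge1/2$, and $\theta_t=(1+\bar b_t)/N_t$ lies in $(0,e^{-cq_t}]$. We have the exact identity

$$\omega_{t+1}=\theta_t\omega_t+\frac1{N_t}\Big(\bar Z_t+\sum_{s\le t}\alpha_{t-s}b_s(\omega_s-\omega_t)\Big).$$

Let $\hat\beta=(1+\beta_1)/2$ and $\hat q_t=\sum_{s\le t}\hat\beta^{t-s}q_s$. Then $\hat q_t\le C$, and $q_s\le\hat q_s\le\hat\beta^{-(t-s)}\hat q_t$ for $s\le t$. It follows that

$$|N_t-1|\le\|M_t\|\le2\sqrt{\hat q_t},\qquad|\bar Z_t|=\tilde O\big(\sqrt{\hat q_t/d}\big),$$

$$|\omega_s-\omega_t|\le4(t-s)\,\hat\beta^{-(t-s)/2}\sqrt{\hat q_t}.$$

Since $\sum_ll(\beta_1/\hat\beta)^l<\infty$, we obtain

$$\omega_{t+1}=\theta_t\omega_t+\bar Z_t+\tilde O(\hat q_t/\sqrt d).\tag{13}$$

*Step 2: accumulated signal and noise.* We claim that w.o.p. every interval $I\subset[0,T']$ on which $|\omega_t|\le\tau$ and $\sum_{t\in I}q_t\le2$ satisfies

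$$\Big|\sum_{t\in I}\bar Z_t\Big|=\tilde O(\varepsilon_*).\tag{14}$$

Let $q_t'=E[q_t\mid\mathcal F_t]$. Since $E[e^{-q_t}\mid\mathcal F_t]\le e^{-q'_t/2}$, Markov's inequality and a union bound give, w.o.p. for all intervals,

$$\sum_Iq'_t\le2\sum_Iq_t+2\Lambda^2.$$

Each summand of $Z_t$ involves one sample, and that sample has the pooled distribution. When $|\omega_t|\le\tau$, Lemma 10 therefore gives, up to a negligible term,

$$|E[Z_t\mid\mathcal F_t]|=\tilde O\big(\tau^{k-1}\sqrt{q_t'/d}\big).$$

By Cauchy–Schwarz, these means sum over $I$ to $\tilde O(\tau^{k-1}\sqrt{T'/d})$.

Next, discard any sample with $|\langle w_t,x\rangle|>\Lambda$ or $|U^\top x|>\Lambda$. W.o.p. none is discarded, and the means change negligibly. The centered increments are then $\tilde O(d^{-1/2})$, with conditional variances $\tilde O(q_t'/d)$. Freedman's inequality, applied from each possible left endpoint, bounds their sum over $I$ by $\tilde O(d^{-1/2})$.

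Finally,

$$\bar Z_t-Z_t=\frac{\beta_1}{1-\beta_1}(\bar Z_{t-1}-\bar Z_t).$$

This telescopes to $\tilde O(d^{-1/2})$ over any interval, which proves (14).

*Step 3: blocks.* Cut time into consecutive blocks, closing each as soon as its sum of $q_t$ reaches one. In every block, $\sum q_t\le2$ and $\sum\hat q_t\le C$. Over a completed block, $\prod\theta_t\le e^{-c}$.

Unroll (13) from the start $t_0$ of a block to a time $t$ within it or at its end. Suppose that $|\omega_s|\le\tau$ for all $s<t$. The weight of $\bar Z_s$ is $\prod_{s<i<t}\theta_i$, which lies in $(0,1]$ and is nondecreasing in $s$. Summation by parts and (14) give

$$|\omega_t|\le\Big(\prod_{t_0\le s<t}\theta_s\Big)|\omega_{t_0}|+\tilde O(\varepsilon_*).$$

Summing the resulting geometric series over blocks gives $|\omega_t|\le|\omega_0|+\tilde O(\varepsilon_*)$. W.o.p. $|\omega_0|=\tilde O(d^{-1/2})$, so this is $o(\tau)$. Hence there is no first $t\le T'$ with $|\omega_t|>\tau$. ∎

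**Proof of Proposition 8.** When $\Gamma=I$, the samples in (4) are independent. Condition in (5) on all labels, all $u$'s and all $\xi$'s. The conditional mean of $z_a-u_a\omega$ is then $E[z_a-u_a\omega\mid y_a,u_a]$.

By Lemma 10 and $k\ge3$, we get $|V(\omega)|=\tilde O(d^{-1/2})$ for $|\omega|\le d^{-1/4}$. Up to and including the first exit from this ball, (6) gives

$$|\omega_t|\le\tilde O(d^{-1/2})+\Lambda^{-3}d^{-1/4}=o(d^{-1/4}).$$

So no exit occurs by round $T$. ∎
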